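# Limits of Doubly Nonnegative Cuts on Direct Sums of Concave Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cutting plane method whose cuts are validated by the doubly nonnegative (DNN) relaxation proves an upper bound by covering the feasible region with polytopes that have small DNN bounds. We study how many polytopes are needed. Take any fixed quadratic program over a full-dimensional polytope whose DNN bound is not exact. We show that, on the direct sum of $t$ copies, closing any fixed positive fraction of the gap requires $2^{\Omega(t)}$ polytopes, whatever their shape. The same holds for every fixed level of the moment hierarchy that is inexact on one copy. For a convex objective, $2^{O(t)}$ polytopes close the whole gap.

If the copied program may depend on $t$, few cuts can suffice, but it is NP-hard to tell when. For every $\epsilon>0$, it is NP-hard to distinguish $k$-dimensional concave programs whose reference value problem is solved by $k$ cuts from those that need $2^{k^{1-\epsilon}}$ polytopes. These instances have polynomially bounded integer data, and their reference value exceeds the optimum by $k^{-7}$.

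## 1 Introduction

### 1.1 Background

Let $\mathcal F\subset\mathbb R^k$ be a polytope with nonempty interior, and let
$$\Phi^*(\mathcal F):=\max_{y\in\mathcal F}\Phi(y),\qquad \Phi(y)=y^\top Qy+2d^\top y+\nu .$$
This quadratic program (QP) is called concave when $Q\succeq0$. The *reference value problem* asks whether $\Phi^*(\mathcal F)<\nu_R$ for a given $\nu_R$.

Qu, Zeng and Lou [16] attack this problem by cutting off Karush–Kuhn–Tucker (KKT) vertices. A cut is accepted if the DNN bound of the removed region is below $\nu_R$, and the method stops once the same is true of the remaining region. Most of their test instances need only a few iterations. They deepen a cut by rescaling that of Konno, and they leave the convergence analysis open.

We ask how much could be gained by choosing the cuts optimally, by adding branching, or by using a stronger relaxation.

### 1.2 Related work

The cuts of [16] descend from those of Tuy [19] and Konno [10]. Qu, Sun and Xu [15] extend them to indefinite objectives. Neither [15] nor [16] bounds the number of cuts from below.

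In integer programming, lower bounds for branching on general disjunctions are due to Dey, Dubey and Molinaro [6] and to Gläser and Pfetsch [7]. Replicating a small instance is a standard way to defeat branching on variables. Basu et al. [2] use it to separate such branching from cutting planes, which can treat the copies one at a time. Our first result shows that DNN cuts cannot do this for any fixed inexact instance.

Atserias and Müller [1] proved that it is NP-hard to distinguish polynomial from exponential refutation length in resolution. Göös et al. [8] did the same for Chvátal–Gomory proofs. Our second result is a statement of this kind for continuous problems, with a different proof. For the hardness of recognizing exactness of a single semidefinite relaxation, see [3].

### 1.3 Review on the doubly nonnegative relaxation

Let $P$ be a nonempty polytope and let $r\ge1$. A linear functional $\Lambda$ on polynomials of degree at most $2r$ is *feasible for $P$* if $\Lambda(1)=1$ and
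$$\Lambda(f_1\cdots f_j\,h^2)\ge0 \tag{1}$$
whenever $j\ge0$, the $f_i$ are affine and nonnegative on $P$, and $j+2\deg h\le 2r$. Let $\bar\Phi_r(P)$ be the supremum of $\Lambda(\Phi)$ over feasible $\Lambda$. This is the moment hierarchy [11] with all products of constraints included.

By Farkas' lemma and [16, Lemma 1], $\bar\Phi:=\bar\Phi_1$ is the DNN bound. The bounds increase with $P$, decrease with $r$, and are invariant under affine changes of coordinates.

Let $\mathcal P(P)$ be the convex cone generated by products of two affine functions that are nonnegative on $P$. If $\nu'-\Phi\in\mathcal P(P)$, then $\bar\Phi(P)\le\nu'$. For example, on a simplex with vertices $v_a$ and barycentric coordinates $\lambda_a$,
$$\sum_a\lambda_a\Phi(v_a)-\Phi=\sum_{a<a'}\lambda_a\lambda_{a'}(v_a-v_{a'})^\top Q(v_a-v_{a'}). \tag{2}$$
Hence the DNN bound of a concave QP is exact on simplices. We also need a standard converse.

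**Lemma 1.** *The bound $\bar\Phi(P)$ is finite. If $\bar\Phi(P)<\nu'$, then $\nu'-\Phi$ is an element of $\mathcal P(P)$ plus a sum of squares of affine functions.*

*Proof.* For large $L$, the functions $L\pm y_i$ and $L^2\pm y_iy_j$ belong to $\mathcal P(P)$. Thus $1$ is an interior point of this cone in the space of quadratics, which gives finiteness.

If the representation did not exist, separation would give a nonzero $\Lambda$ that is nonnegative on products and squares and has $\Lambda(\nu'-\Phi)\le0$. Since $1$ is interior, $\Lambda(1)>0$. Normalizing gives $\bar\Phi(P)\ge\nu'$. ∎

### 1.4 Approach and contribution

A *level-$r$ certificate with $N$ pieces* is a family of nonempty polytopes $P_1,\dots,P_N$ that cover $\mathcal F$ and satisfy $\bar\Phi_r(P_j)<\nu_R$. The pieces may overlap and may have any number of facets.

A successful run with $N-1$ DNN-validated cuts gives a level-1 certificate with at most $N$ pieces. So do the leaves of a spatial branch-and-bound tree with $N$ leaves that prunes by DNN bounds. The model does not include methods that solve components separately or discard regions by optimality conditions.

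The *direct sum* of $t$ copies of a block $(\mathcal F_0,\Phi_0)$ is
$$\mathcal F=\mathcal F_0^{\,t},\qquad \Phi(y)=\Phi_0(y^1)+\dots+\Phi_0(y^t). \tag{3}$$

We prove two results about such sums.

1. **Fixed blocks (Theorem 1).** Fix the block, the level $r$ and $\epsilon>0$. Every cover of $\mathcal F$ by $N$ polytopes has a piece whose bound is at least $t(\bar\Phi_r(\mathcal F_0)-\epsilon)-O(1+\ln N)$. So subexponentially many pieces close only a vanishing fraction of a positive gap.
2. **Blocks that depend on $t$ (Theorem 2).** For concave QPs at level 1, it is NP-hard to distinguish instances solved by $k$ cuts from instances that need $2^{k^{1-\epsilon}}$ pieces. In the first case, the KKT vertices at which to cut are known in advance.

The main tool for Theorem 1 is Proposition 1. It says that a convex subset of $\mathcal F_0^{\,t}$ of measure $e^{-s}$ contains, in a subspace of codimension $O(s)$, a translate of almost the whole central part of $\mathcal F_0^{\,t}$. It is in the spirit of the volume ratio theorems for sections [14]. Here, however, we can afford to shrink the body only by a factor $1-\epsilon$.

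Section 2 proves Proposition 1. Sections 3 and 4 prove the two theorems, and Section 5 concludes. One counting argument is placed in Appendix A.

### 1.5 Notations

Blocks have dimension $b$, so that $k=bt$, and $y^i$ is the $i$-th block of $y$. Bounds evaluated on $\mathcal F_0$ refer to the objective $\Phi_0$. We write $|\cdot|$ for the Euclidean norm or for cardinality, and $\|\cdot\|$ for the operator norm. We put $x_-=\max(-x,0)$ entrywise and $\operatorname{osc}_Sf=\max_Sf-\min_Sf$.

## 2 Sections of Large Convex Sets

In this section $\mathcal F_0$ has diameter $D$ and contains the origin in its interior, and $\mathcal F=\mathcal F_0^{\,t}$. No constant depends on $t$.

### 2.1 Probabilistic tools

For $u\in\operatorname{int}\mathcal F_0$ there is a unique probability measure $\pi_u$ on $\mathcal F_0$ with mean $u$ and density proportional to some $e^{\langle\lambda,z\rangle}$. Moreover, $\lambda$ is smooth in $u$ [20, Chapter 3]. Put $\Pi_v=\bigotimes_i\pi_{v^i}$ and $\Pi=\Pi_0$.

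The function $\ln\int(d\pi_u/d\pi_0)^2d\pi_0$ is smooth, nonnegative and zero at $u=0$. It is therefore $O(|u|^2)$ on compact subsets of $\operatorname{int}\mathcal F_0$. Thus, given $\epsilon\in(0,1)$ and $K$, there is $R\ge1$ such that
$$\|d\Pi_v/d\Pi\|_{L^2(\Pi)}\le R\qquad\text{for } v\in(1-\epsilon^2)\mathcal F,\ |v|\le2K. \tag{4}$$

There is $C_0=C_0(D)\ge1$ such that every convex $L$-Lipschitz function $G$ satisfies
$$\Pi(|G-\mathbb E_\Pi G|\ge x)\le C_0e^{-x^2/(C_0L^2)},\qquad \operatorname{Var}_\Pi G\le C_0L^2. \tag{5}$$
This is the usual consequence of Talagrand's convex distance inequality [18, Theorem 4.1.1]. It applies to vector-valued blocks because the Euclidean distance to the convex hull of a set is at most $D$ times the convex distance to that set.

Finally, affine images of log-concave measures are log-concave, and a nonnegative log-concave random variable $X$ satisfies $\mathbb EX^2\le2(\mathbb EX)^2$ [12, Section 5].

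### 2.2 The section theorem

**Proposition 1.** *Let $\epsilon\in(0,1)$, $K\ge1$ and $\mathcal B=\{u\in(1-\epsilon)\mathcal F:|u|\le K\}$. There is $C=C(\mathcal F_0,\epsilon,K)$ with the following property. If $P\subset\mathcal F$ is closed and convex and $\Pi(P)\ge e^{-s}$ with $s\ge1$, then there are $c\in\operatorname{int}P$ and a subspace $U$ such that*
$$|c|^2\le Cs,\qquad \operatorname{codim}U\le Cs,\qquad c+(\mathcal B\cap U)\subset P.$$

*Proof.* Let $\mu=\Pi(\cdot\mid P)$. This measure is log-concave, and its mean $c$ is interior to $P$. Jensen's inequality and Hoeffding's lemma give $\lambda|c|\le s+\lambda^2D^2/8$ for all $\lambda>0$. Hence $|c|^2\le D^2s/2$.

*Step 1: there are few thin directions.* Let $4\sigma^2$ be the least eigenvalue of the covariance of $\pi_0$. Let $W_0$ be spanned by the eigenvectors of the covariance of $\mu$ with eigenvalue at most $\sigma^2$, and let $e_0=\dim W_0$.

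Put $G(y)=|\operatorname{proj}_{W_0}(y-c)|$. Then $\mathbb E_\Pi G^2\ge4\sigma^2e_0$, so $\mathbb E_\Pi G\ge2\sigma\sqrt{e_0}-\sqrt{C_0}$. On the other hand, Markov's inequality for $\mu$ gives $\Pi(G\le\frac32\sigma\sqrt{e_0})\ge e^{-s}/2$. By (5), $e_0=O(s)$.

*Step 2: choice of $U$.* Take a maximal family of mutually orthogonal vectors $u_1,\dots,u_\ell\in\mathcal B\cap W_0^\perp$ with $c+u_a\notin P$. Let $U$ be the orthogonal complement of $W_0$ and these vectors. By maximality, $c+(\mathcal B\cap U)\subset P$. It remains to show that $\ell=O(s)$, and we may assume $\ell\ge1$.

Choose affine functions $f_a\ge0$ on $P$ with $f_a(c)=1$ and $f_a(c+u_a)<0$. Log-concavity gives $\mathbb E_\mu f_a^2\le2$, so $\operatorname{Var}_\mu f_a\le1$. Hence $g_a:=\operatorname{proj}_{W_0^\perp}\nabla f_a$ satisfies
$$|g_a|\le1/\sigma,\qquad \langle g_a,u_a\rangle<-1 .$$

*Step 3: removal of common directions.* With $R$ from (4), define
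$$\eta=\frac{\epsilon}{16R},\qquad \rho=\frac6{\sqrt\epsilon}+\frac D\sigma+1,\qquad \theta=\min\Big\{\Big(\frac{\epsilon\sigma}{4K}\Big)^2,\ \frac{\eta^2}{2C_0\ln(3\rho/\eta)}\Big\}.$$
Let $n(\lambda)$ count the eigenvalues of $\sum_ag_ag_a^\top$ that exceed $\lambda$. Since $\int_0^\infty n(\lambda)\,d\lambda\le\ell/\sigma^2$, some $\lambda\in[1,e^{2/(\theta\sigma^2)}]$ has $e_1:=n(\lambda)\le\theta\ell/\lambda$. Let $W_1$ be the span of the corresponding eigenvectors, and put $h_a=g_a-\operatorname{proj}_{W_1}g_a$.

The $u_a$ are orthogonal, so $\sum_a|\operatorname{proj}_{W_1}u_a|^2\le K^2e_1\le K^2\theta\ell$. For $v_a=(1+\epsilon)u_a$ we obtain
$$\frac1\ell\sum_a\langle h_a,v_a\rangle\le-(1+\epsilon)(1-\epsilon/4)\le-1-\epsilon/2. \tag{6}$$

Define the following vectors in $\mathbb R^\ell$:
$$\mathbf f(y)=\ell^{-1/2}(f_a(y))_a,\qquad Hy=\ell^{-1/2}(\langle h_a,y\rangle)_a,\qquad \mathbf e=\ell^{-1/2}(1,\dots,1).$$
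Then $\|H\|^2\le\lambda/\ell$ and $\mathbb E_\Pi|Hy|\le D/\sigma$. All the vectors $\mathbf f(y)-Hy$ lie in one affine subspace $\mathcal A$ of dimension at most $e_0+e_1$.

*Step 4: an estimate under $\Pi$.* For $w\in\mathbb R^\ell$ let $G_w(y)=|(w+Hy)_-|$. The measure $\Pi_{v_a}$ has mean $v_a$, so (4) gives
$$-(w+Hv_a)_a\le\mathbb E_{\Pi_{v_a}}\big[((w+Hy)_a)_-\big]\le R\,\big(\mathbb E_\Pi((w+Hy)_a)_-^2\big)^{1/2}.$$
Multiply by $\ell^{-1/2}$, sum over $a$, and use (6) and the Cauchy–Schwarz inequality. This yields
$$\langle w,\mathbf e\rangle\le1+\epsilon/4\quad\Longrightarrow\quad\mathbb E_\Pi G_w^2\ge\Big(\frac\epsilon{4R}\Big)^2=16\eta^2. \tag{7}$$

*Step 5: a union bound.* Let
$$S=\{y\in P:\langle\mathbf f(y),\mathbf e\rangle\le1+\epsilon/8,\ |\mathbf f(y)|^2\le36/\epsilon\}.$$
Markov's inequality gives $\mu(S)\ge\epsilon/9-\epsilon/18=\epsilon/18$.

Take an $\eta$-net $\mathcal N$ of $\{w\in\mathcal A:|w|\le\rho\}$ with at most $(3\rho/\eta)^{e_0+e_1}$ points. The functions $|Hy|$, $\langle Hy,\mathbf e\rangle$ and $G_w$ for $w\in\mathcal N$ are convex and $\sqrt{\lambda/\ell}$-Lipschitz.

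Suppose first that at some $y\in S$ all of them are within $\eta$ of their $\Pi$-means. Then $|\mathbf f(y)-Hy|\le\rho$, so some $w\in\mathcal N$ is within $\eta$ of this vector. We have
$$\langle w,\mathbf e\rangle\le1+\epsilon/8+2\eta\le1+\epsilon/4.$$
Since $\mathbf f(y)\ge0$, we also have $G_w(y)\le\eta$, and so $\mathbb E_\Pi G_w\le2\eta$. Now (5) and (7) give $16\eta^2\le4\eta^2+C_0\lambda/\ell$. Thus $\ell=O(1)$.

Otherwise, (5) gives
$$\frac\epsilon{18}e^{-s}\le\Pi(S)\le3C_0(3\rho/\eta)^{e_0+e_1}\exp\Big(-\frac{\eta^2\ell}{C_0\lambda}\Big).$$
By the choice of $\theta$, we have $e_1\ln(3\rho/\eta)\le\eta^2\ell/(2C_0\lambda)$. Since $e_0=O(s)$ and $\lambda=O(1)$, it follows that $\ell=O(s)$. ∎

## 3 Direct Sums of a Fixed Program

We now transport a feasible functional for $\mathcal F$ into the section found above.

### 3.1 Product functionals

For an affine function $f$, let $|f|$ be the Euclidean norm of its coefficients, including the constant term.

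**Lemma 2.** *Let $\Lambda$ be feasible for $\mathcal F_0$ at level $r$. Suppose that it vanishes on linear forms and that $\Lambda(h^2)>0$ for all nonzero $h$ of degree at most $r$. Then $\mathcal E=\Lambda^{\otimes t}$ is feasible for $\mathcal F_0^{\,t}$. Moreover, there is $C_1$ independent of $t$ such that*
$$|\mathcal E(f_1\cdots f_jh^2)|\le C_1|f_1|\cdots|f_j|\,\mathcal E(h^2)$$
*for all affine $f_i$ and all $h$ with $j+2\deg h\le2r$.*

*Proof.* An affine function that is nonnegative on $\mathcal F_0^{\,t}$ is a sum of nonnegative affine functions of single blocks. After expanding (1) in this way, each term is a tensor product of positive semidefinite forms evaluated at $h$. This proves feasibility.

Put $\|p\|_{\mathcal E}^2=\mathcal E(p^2)$. We claim that $\|fp\|_{\mathcal E}=O(|f|\,\|p\|_{\mathcal E})$ when $\deg p\le r-1$. We may assume that $f=\sum_if^i$ is linear, with $f^i$ depending on block $i$.

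Write $p=\sum_{|I|<r}p_I$, where $p_I$ depends only on the blocks in $I$ and has $\Lambda$-mean zero in each of them. Components with different index sets are orthogonal. Multiplication by $f^i$ acts on one tensor factor, so $\|f^ip_I\|_{\mathcal E}\le C|f^i|\,\|p_I\|_{\mathcal E}$. The product $f^ip_I$ has a component indexed by $I\cup\{i\}$. If $i\in I$, it may have one more, indexed by $I\setminus\{i\}$.

Each set $J$ equals $I\cup\{i\}$ for at most $2r$ pairs $(I,i)$. The sum of the components of the first kind therefore has squared norm at most $2rC^2|f|^2\|p\|_{\mathcal E}^2$. By Cauchy–Schwarz, the sum of those of the second kind has squared norm at most
$$C^2|f|^2\sum_J\sum_{i\notin J}\|p_{J\cup\{i\}}\|_{\mathcal E}^2\le rC^2|f|^2\|p\|_{\mathcal E}^2.$$
This proves the claim.

If $j$ is odd, append the factor $1$. Then split $f_1\cdots f_jh^2$ into two halves of degree at most $r$, each containing one factor $h$. Apply Cauchy–Schwarz, and then apply the claim repeatedly. ∎

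### 3.2 A map into a subspace

**Lemma 3.** *Let $U\subset\mathbb R^{bt}$ have codimension $e$, and let $\theta\in(0,1]$. There are a linear map $A$ with range in $U$ and a coordinate projection $E$, which sets some whole blocks to zero, such that*
$$\|A\|\le1,\qquad\operatorname{rank}(I-A)\le(2+b\theta^{-4})e,\qquad|A^\top g-Eg|\le2\theta\sum_i|g^i|\quad\text{for all }g.$$

*Proof.* Let $\Gamma$ be the orthogonal projection onto $U^\perp$. Let $E$ erase the blocks on which $\Gamma$ has trace greater than $\theta^4$. There are at most $e\theta^{-4}$ of them. Put $Y=E\Gamma$. If $g$ is supported on one block, then $|Y^\top g|\le\theta^2|g|$.

Let $I-T$ be the orthogonal projection onto the span of the left singular vectors of $Y$ with singular value greater than $\theta$. It has rank at most $e$. Also $\|TY\|\le\theta$ and $|(I-T)g|\le|Y^\top g|/\theta$.

Take $A=(I-\Gamma)ET$. The norm and rank bounds hold because $A$ is a product of these three projections. The last bound follows by applying
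$$A^\top g-Eg=-(I-T)Eg-TYg$$
to each block of $g$. ∎

### 3.3 The lower bound

**Theorem 1.** *Let $\mathcal F_0$ be a polytope with nonempty interior, let $\Phi_0$ be any quadratic function, and let $r\ge1$ and $\epsilon_0>0$. There is $C=C(\mathcal F_0,\Phi_0,r,\epsilon_0)$ such that, for every $t$, every cover of the direct sum (3) by polytopes $P_1,\dots,P_N$ satisfies*
$$\max_j\bar\Phi_r(P_j)\ge t\big(\bar\Phi_r(\mathcal F_0)-\epsilon_0\big)-C(1+\ln N).$$

*Proof.* Choose $\Lambda$ feasible for $\mathcal F_0$ with $\Lambda(\Phi_0)>\bar\Phi_r(\mathcal F_0)-\epsilon_0/2$. Mix in a small multiple of the uniform measure on $\mathcal F_0$, keeping this inequality. Then $\Lambda$ is positive on nonzero squares, and its mean is interior to $\mathcal F_0$. Translate the mean to the origin, so that Lemma 2 applies.

Let $\Sigma_0=\Lambda(zz^\top)$, let $Q_0$ be the matrix of $\Phi_0$, and let $\mathcal F_0$ contain the ball of radius $r_0$ about the origin. Choose $\epsilon\in(0,1/2]$ with
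$$\epsilon(1+4|\langle Q_0,\Sigma_0\rangle|)\le\epsilon_0/2.$$
Let $K$ be a large constant, to be fixed below.

Some $P=P_j\cap\mathcal F$ has $\Pi(P)\ge e^{-s}$ with $s=1+\ln N$. Take $c$ and $U$ from Proposition 1, and take $A$ and $E$ from Lemma 3 with $\theta=1/K$. Define
$$\Lambda_P(p)=\mathcal E\big[p(c+(1-\epsilon)^2Ay)\big].$$

*Feasibility.* Let $f$ be a nonzero affine function that is nonnegative on $P$, scaled so that $f(c)=1$. The support function of $\mathcal B\cap U$ at $-\nabla f$ is at most $1$. This set is the intersection of $(1-\epsilon)\mathcal F$, a ball and $U$, and the origin lies in the relative interior of all three. Its support function is therefore the infimal convolution of theirs, and the infimum is attained [17, Corollary 16.4.1]. Hence
$$\nabla f=g+g'+w,\qquad\langle g,y\rangle\ge-\frac1{1-\epsilon}\ \text{ on }\mathcal F,\qquad|g'|\le\frac1K,\qquad w\in U^\perp.$$
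Testing with $y^i=-r_0g^i/|g^i|$ on the blocks where $g^i\ne0$ gives $\sum_i|g^i|\le2/r_0$. Since $A^\top w=0$, Lemma 3 yields
$$f(c+(1-\epsilon)^2Ay)=\hat f(y)+\xi(y),\qquad\hat f(y)=1+(1-\epsilon)^2\langle g,Ey\rangle,$$
where $\xi$ is linear and $|\xi|\le(1+4/r_0)/K$. Since $E\mathcal F\subset\mathcal F$, we have $\hat f\ge\epsilon$ on $\mathcal F$. Also $|\hat f|\le1+2/r_0$.

Now expand $\Lambda_P(f_1\cdots f_jh^2)$, and let $\hat h$ denote $h$ after the substitution. Feasibility of $\mathcal E$ gives
$$\mathcal E(\hat f_1\cdots\hat f_j\hat h^2)\ge\epsilon^j\mathcal E(\hat h^2).$$
Each of the other $2^j-1$ terms contains a factor $\xi$. By Lemma 2 its absolute value is $O(1/K)\,\mathcal E(\hat h^2)$, with a constant that depends only on $\Lambda$, $r_0$ and $r$. We can therefore fix $K$, independently of $t$ and $P$, so that $\Lambda_P$ is feasible for $P$.

*Value.* Let $\Sigma=I\otimes\Sigma_0$. Then
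$$\Lambda_P(\Phi)=\Phi(c)+(1-\epsilon)^4\langle Q,A\Sigma A^\top\rangle.$$
The matrix $A\Sigma A^\top-\Sigma$ has bounded norm and rank $O(s)$, so
$$\langle Q,A\Sigma A^\top\rangle=t\langle Q_0,\Sigma_0\rangle+O(s).$$
Moreover,
$$\Phi(c)\ge t\Phi_0(0)-O(\sqrt t\,|c|+|c|^2)\ge t\Phi_0(0)-\epsilon t-O(s).$$
Together these give $\Lambda_P(\Phi)\ge t\Lambda(\Phi_0)-\epsilon_0t/2-O(s)$. Since $\bar\Phi_r(P_j)\ge\bar\Phi_r(P)$, the theorem follows. ∎

**Corollary 1.** *Fix a block and a level $r$ with gap $\gamma=\bar\Phi_r(\mathcal F_0)-\Phi^*(\mathcal F_0)>0$. Fix $\eta\in(0,1)$ and let $\nu_R=t(\bar\Phi_r(\mathcal F_0)-\eta\gamma)$. As $t\to\infty$, every level-$r$ certificate for (3) has $2^{\Omega(t)}$ pieces. If $\Phi_0$ is convex, the least number of pieces is $2^{\Theta(t)}$.*

*Proof.* For the lower bound, apply Theorem 1 with $\epsilon_0=\eta\gamma/2$. For the upper bound, triangulate $\mathcal F_0$ and use all products of $t$ simplices. Applying (2) in each block shows that the DNN bound is exact on these products. ∎

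**Example.** Let
$$\mathcal F_0=\{z\in\mathbb R^2:|z_1|,|z_2|,|z_1+z_2|\le1\},\qquad\Phi_0=z_1^2+z_2^2+(z_1+z_2)^2+\tfrac14(2z_1+z_2).$$
The unique maximizer is $(1,0)$, with value $5/2$. The functional with mean zero, $\Lambda(z_1^2)=\Lambda(z_2^2)=1$ and $\Lambda(z_1z_2)=-1/2$ is feasible at level 1 and has value $3$. So the direct sum has a unique maximizer, of value $2.5t$, yet certifying the bound $2.99t$ with DNN bounds takes $2^{\Theta(t)}$ pieces.

**Remark 1.** When $Q\succ0$, our level-1 lower bounds apply to the algorithm `QuadProgCD-R` of [16], run in exact arithmetic. Each iteration removes at most two pieces. One lies in Tuy's simplex and is certified by (2). The other is validated by Konno's bound $\bar\phi^K$, an LP bound or the DNN bound, and the DNN bound is the smallest of these [16, Theorem 2].

That theorem assumes that the cut vector $\theta$ is positive, but its comparison of the LP and DNN bounds does not use this. For Konno's bound and any $\theta\ge0$, put $\psi=\bar\phi^K-\nu-d^\top y$. Then
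$$\bar\phi^K-\Phi=(1-\theta^\top y)\psi+\sum_iy_i(\theta_i\psi-Q_i^\top y-d_i),$$
and all factors are nonnegative on the piece by the definition of $\bar\phi^K$.

## 4 Hardness of Choosing Cuts

The constant in Theorem 1 depends on the block. We now let the coefficients of the block grow polynomially with $t$. Throughout this section $r=1$.

### 4.1 The instances

Consider a hypergraph on $\{1,\dots,n\}$, $n\ge3$, whose edges are triples, any two of which share at most one vertex. A *proper coloring* is a vector $\alpha\in\{0,1\}^n$ with $\alpha(C):=\sum_{j\in C}\alpha_j\in\{1,2\}$ for every edge $C$. Deciding whether one exists is NP-complete [5].

Let $b=n+5$, $t\ge n^3$ and $k=bt$, and assume that $k$ exceeds a large absolute constant. A block has variables $z=(p,x,u_1,u_2)$ with $p\in\mathbb R^3$ and $x\in\mathbb R^n$. Put
$$\sigma_p=\sum_ip_i,\qquad\sigma_x=\sum_jx_j,\qquad\sigma=\sigma_p+\sigma_x,\qquad u_0=1-u_1-u_2.$$
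For each vertex $j$, let $\mathcal H_j$ consist of the following affine functions:

- $3u_0-2\sigma_p-\sigma_x$;
- $x_{j'}-x_{j''}$ for each edge $\{j,j',j''\}$;
- $x_{j'}$ for each $j'\ne j$ that shares no edge with $j$.

Define $\mathcal F_0$ by
$$0\le z\le1,\qquad u_0\le\sigma\le3u_0,\qquad\sigma+p_i\le3\ \ (i=1,2,3),\qquad|h|\le1-x_j\ \ (h\in\mathcal H_j,\ 1\le j\le n).$$
Set
$$B=\sum_lz_l(1-z_l),\qquad q=3(\sigma_p-u_0)(2u_0-\sigma_p)+2\sum_{j<j'}x_jx_{j'},$$
$$\Phi_0=-k^{12}B-5k(u_1+u_2)-q.$$
The instance is the direct sum (3), with reference value $\nu_R=\delta:=k^{-7}$.

Let $Z$ consist of the following points, all with $u_1=u_2=0$:

- the six points with $x=0$, $p\in\{0,1\}^3$ and $\sigma_p\in\{1,2\}$;
- for each vertex $j$, the point $V_j$ with $p=(1,0,0)$ and $x$ the $j$-th unit vector;
- for each edge $C$, the point $V_C$ with $p=0$ and $x$ the indicator vector of $C$.

For $e=1,2$, let $o_e$ be the point with $u_e=1$ and all other coordinates zero.

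**Lemma 4.** *The polytope $\mathcal F_0$ is full-dimensional and contains $Z$, $o_1$ and $o_2$. The function $\Phi_0$ is strictly convex, nonpositive on $\mathcal F_0$ and zero on $Z$.*

*Proof.* Membership is checked by substitution, using that two edges share at most one vertex. The listed points affinely span $\mathbb R^b$. The Hessian of $\Phi_0$ is $2k^{12}I$ plus a matrix of norm $O(k)$, so it is positive definite.

A 0/1 point of $\mathcal F_0$ either is some $o_e$, or has $u_0=1$ and
$$(\sigma_p,\sigma_x)\in\{(1,0),(2,0),(1,1),(0,3)\}.$$
In each case $q=0$. In particular, $\Phi_0=0$ on $Z$.

For $z\in\mathcal F_0$, a nearest 0/1 point $\hat z$ is at $\ell_1$-distance at most $2B(z)$. The constraints are integral, with variable coefficients at most $3$ in absolute value. If $B(z)<1/6$, then $\hat z$ violates each constraint by less than $1$, so $\hat z\in\mathcal F_0$ and $|q(z)|=O(k)B(z)$. Otherwise $|q(z)|=O(k^2)B(z)$ trivially. In both cases $\Phi_0(z)\le0$. ∎

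### 4.2 Cuts from a coloring

In [16], a cut is made at a KKT vertex. The coordinates are the slacks of $k$ independent active constraints, and the objective has nonpositive linear coefficients in them. The cut reads $\theta^\top y\ge1$ with $\theta\ge0$. We call this a *vertex cut*.

**Proposition 2.** *If the hypergraph has a proper coloring, there are $2t$ successive vertex cuts such that each removed region, and the final region, has DNN bound below $\delta$. The vertices do not depend on the coloring.*

*Proof.* Let $\alpha$ be the coloring. Put $\epsilon=k^{-8}$ and
$$a=\alpha^\top x,\qquad\chi_1=\sigma_p-u_0+a,\qquad\chi_2=u_0-\chi_1.$$
In each block we make the two cuts
$$\chi_e+\epsilon u_0\ge u_e,\qquad e=1,2. \tag{8}$$

*Identities.* Call $z_lh$ a *null product* if $h$ is affine and $|h|\le3(1-z_l)$ on $\mathcal F_0$. In that case $3B\pm z_lh\in\mathcal P(\mathcal F_0)$. Examples are $z_l(1-z_l)$, the products $x_jh$ with $h\in\mathcal H_j$, and the products of $u_1$ or $u_2$ with $u_0$, $p_i$ or $x_j$.

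Write $\equiv$ for equality modulo null products. The congruences below, including their sums over $i$ and $j$, use $O(n^3)=O(k)$ null products with bounded coefficients. Their errors are therefore absorbed by adding $O(k)B$.

For each edge $C$, fix a product $m_C$ of two of its variables. The three choices are congruent, and products of nonadjacent variables are congruent to zero. Each edge has exactly two bichromatic pairs, so
$$a(3u_0-2\sigma_p-a)\equiv a(\sigma_x-a)\equiv2\sum_Cm_C\equiv\tfrac23\sum_{j<j'}x_jx_{j'}.$$
Hence
$$q\equiv3\chi_1\chi_2. \tag{9}$$

The first function in $\mathcal H_j$ gives $x_j\equiv x_j\sigma_p+\sum_{C\ni j}m_C$. Consequently,
$$\begin{aligned}
x_j\chi_1&\equiv\alpha_jx_j\sigma_p+\textstyle\sum_{C\ni j}(\alpha(C)-1)m_C,\\
x_j\chi_2&\equiv(1-\alpha_j)x_j\sigma_p+\textstyle\sum_{C\ni j}(2-\alpha(C))m_C.
\end{aligned}$$
From $p_iu_0\equiv p_i\equiv p_i^2$ we also get
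$$p_i\chi_1\equiv p_i(\sigma_p-p_i+a),\qquad p_i\chi_2\equiv p_i(3-\sigma-p_i)+p_i(\sigma_x-a).$$
Summing, we see that $\sigma\chi_1$ and $\sigma\chi_2$ are congruent to elements of $\mathcal P(\mathcal F_0)$. Finally,
$$q+33=9\sigma_pu_0+3(9-\sigma_p^2)+6(1-u_0^2)+2\sum_{j<j'}x_jx_{j'}\in\mathcal P(\mathcal F_0). \tag{10}$$

*Removed regions.* Let $R_e=\mathcal F_0\cap\{\chi_e+\epsilon u_0\le u_e\}$. We have
$$\sigma(u_e-\chi_e-\epsilon u_0)+\sigma\chi_e+\epsilon u_0(\sigma-u_0)=\sigma u_e-\epsilon u_0^2\equiv-\epsilon u_0.$$
Thus $O(k)B-\epsilon u_0\in\mathcal P(R_e)$, and so $k^{12}B-5ku_0\in\mathcal P(R_e)$. Together with (10), this gives $33-5k-\Phi_0\in\mathcal P(R_e)$.

In every other block, (10) gives $33-\Phi_0\in\mathcal P(\mathcal F_0)$. Each removed region therefore has DNN bound at most $33t-5k$. This is negative because $t\le k/8$.

*Final region.* After both cuts in a block, the product
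$$3(\chi_1+\epsilon u_0)(\chi_2+\epsilon u_0)\equiv q+3(\epsilon+\epsilon^2)u_0^2$$
has nonnegative factors; the congruence is (9). So $6\epsilon-\Phi_0$ lies in the cone $\mathcal P$ of the reduced block. The final DNN bound is at most $6\epsilon t<\delta$.

*Form of the cuts.* At $o_e$, use the slacks $p$, $x$, $u_{3-e}$ and $\omega=3u_0-\sigma$ as coordinates. Then $u_0=(\omega+\sigma)/3$, and the cuts (8) read
$$\sigma_p+a+\epsilon u_0+u_2\ge1,\qquad\omega+(\sigma_x-a)+\epsilon u_0+u_1\ge1.$$
Their coefficients are nonnegative. The linear part of $-\Phi_0$ at $o_e$ is $k^{12}(\sigma+2u_{3-e})+(k^{12}-5k)u_0$, which has positive coefficients.

In each other block, use a fixed point of $Z$ and its active box constraints. There the linear coefficients of $-\Phi_0$ are $k^{12}+O(k)>0$. The points of $Z$ survive all cuts, since $\chi_1,\chi_2\in\{0,1\}$ on $Z$. The point $o_2$ survives the first cut in its block. So all the required vertices are available. ∎

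### 4.3 Instances without a coloring

For affine functions on a block, put
$$\Delta(\varphi,\psi)=\partial_{p_1}\varphi\,\partial_{p_2}\psi+\partial_{p_2}\varphi\,\partial_{p_1}\psi.$$

**Lemma 5.** *Suppose that there is no proper coloring. If $\varphi,\psi\ge0$ and $\varphi\psi\le\xi$ on $Z$, then $|\Delta(\varphi,\psi)|\le160\xi$.*

*Proof.* The first six points of $Z$ are the vertices of an octahedron in $p$-space. Its facet functions are $p_i$, $1-p_i$, $A=\sigma_p-1$ and $A'=2-\sigma_p$. On this space, write $\varphi=\sum_f\lambda_ff$ and $\psi=\sum_f\mu_ff$ as nonnegative combinations of facet functions.

Unless $f+g=1$, two facet functions $f,g$ both equal $1$ at some vertex. So $\lambda_f\mu_g\le\xi$ for these 56 ordered pairs. Also $|\Delta(f,g)|\le2$ for all pairs, and $\Delta(p_i,1-p_i)=0$. By symmetry, it remains to prove $\lambda_A\mu_{A'}\le12\xi$.

Suppose not. Rescale so that $\lambda_A=\mu_{A'}=1$ and $\xi<1/12$. Let $V_0$ be the point with $p=(1,0,0)$ and all other coordinates zero, and put $T(f)=3f(V_0)-f(0)$. Then $T(A)=T(A')=1$, $T(1-p_1)=-1$, and $T\ge0$ on the other facet functions. Since $\lambda_{1-p_1},\mu_{1-p_1}\le\xi$, both $T(\varphi)$ and $T(\psi)$ exceed $11/12$.

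For each edge $C$,
$$\sum_{j\in C}\varphi(V_j)=\varphi(V_C)+T(\varphi)>11/12,$$
and the same holds for $\psi$. Each edge thus has a vertex with $\varphi(V_j)>11/36$ and a vertex with $\psi(V_j)>11/36$. No vertex has both properties, because $(11/36)^2>1/12$. The first property therefore defines a proper coloring, a contradiction. ∎

The next proposition extends this obstruction from one block to large subsets of $Z^t$. Its proof is in Appendix A.

**Proposition 3.** *Suppose that there is no proper coloring, and let $m=|Z|$. Every polytope $P$ with $\bar\Phi(P)<\delta$ satisfies*
$$\frac{|P\cap Z^t|}{m^t}\le\exp\Big(\frac14-\frac t{200\,m^5\ln k}\Big).$$

**Theorem 2.** *Fix $\epsilon\in(0,1)$. Consider concave QPs in dimension $k$ with $Q\succ0$, polynomially bounded integer coefficients, $\Phi^*(\mathcal F)=0$ and $\nu_R=k^{-7}$. It is NP-hard to distinguish the following two cases.*

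1. *At most $k$ vertex cuts produce a level-1 certificate.*
2. *Every level-1 certificate has at least $2^{k^{1-\epsilon}}$ pieces.*

*Proof.* Use the instance of Section 4.1 with $t=(m+C_\epsilon)^{\lceil7/\epsilon\rceil}$, where $C_\epsilon$ is a large integer. It can be built in polynomial time, and Lemma 4 gives the stated properties.

If a proper coloring exists, Proposition 2 applies, and $2t\le k$. Otherwise, Proposition 3 applies to each piece of a certificate, and the pieces cover $Z^t$. Since $b\le m\le k^{\epsilon/7}$, we have $t/m^5\ge k^{1-6\epsilon/7}$. This gives the second case. ∎

**Corollary 2.** *Unless P = NP, no algorithm lists a level-1 certificate for every concave QP with $\Phi^*(\mathcal F)<\nu_R$ in time polynomial in the input length and the size of the smallest such certificate.*

*Proof.* Run the algorithm on the instances of Theorem 2 with a suitable polynomial time limit. It finishes in the first case, where the certificate of Proposition 2 has polynomial encoding length. It cannot finish in the second. ∎

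## 5 Conclusion

On direct sums of a fixed QP, subexponentially many certified cuts or branchings improve the root bound by only $o(t)$. This holds for the DNN bound and for every fixed level of the moment hierarchy. No rule for choosing vertices or deepening cuts can therefore give the method of [16] a subexponential worst-case guarantee. Unless P = NP, no efficient rule can even stay within a polynomial factor of the best sequence of DNN cuts.

The constants in Theorem 1 are very large, and we have not determined the true exponential rate for any block. We also do not know whether Theorem 2 holds with a bounded number of cuts in the first case.

## References

1. Atserias, A., Müller, M.: Automating resolution is NP-hard. J. ACM 67(5) (2020)
2. Basu, A., Conforti, M., Di Summa, M., Jiang, H.: Complexity of branch-and-bound and cutting planes in mixed-integer optimization. arXiv:2003.05023
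3. Bhardwaj, A.: The complexity of recognizing SDP exactness for the maximum cut problem. arXiv:2609.03508
4. Costello, K., Tao, T., Vu, V.: Random symmetric matrices are almost surely nonsingular. Duke Math. J. 135 (2006)
5. Darmann, A., Döcker, J.: On a simple hard variant of Not-All-Equal 3-Sat. Theoret. Comput. Sci. 815, 147–152 (2020)
6. Dey, S.S., Dubey, Y., Molinaro, M.: Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807
7. Gläser, M., Pfetsch, M.E.: Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320
8. Göös, M., Koroth, S., Mertz, I., Pitassi, T.: Automating cutting planes is NP-hard. arXiv:2004.08037
9. Goreinov, S.A., Tyrtyshnikov, E.E.: The maximal-volume concept in approximation by low-rank matrices. Contemp. Math. 280 (2001)
10. Konno, H.: Maximization of a convex quadratic function under linear constraints. Math. Program. 11, 117–127 (1976)
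11. Lasserre, J.B.: Global optimization with polynomials and the problem of moments. SIAM J. Optim. 11 (2001)
12. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms 30 (2007)
13. Odlyzko, A.M.: On subspaces spanned by random selections of ±1 vectors. J. Combin. Theory Ser. A 47 (1988)
14. Pisier, G.: The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press (1989)
15. Qu, Z., Sun, D., Xu, J.: Progressive bound strengthening via doubly nonnegative cutting planes for nonconvex quadratic programs. arXiv:2510.02948
16. Qu, Z., Zeng, T., Lou, Y.: Globally solving concave quadratic programs via doubly nonnegative relaxation. arXiv:2302.05930
17. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
18. Talagrand, M.: Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IHÉS 81 (1995)
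19. Tuy, H.: Concave programming under linear constraints. Soviet Math. 5, 1437–1440 (1964)
20. Wainwright, M.J., Jordan, M.I.: Graphical models, exponential families, and variational inference. Found. Trends Mach. Learn. 1 (2008)

## Appendix A: Proof of Proposition 3

We show that, modulo a space of small dimension, each product in a DNN proof essentially involves only one block. We then apply Lemma 5. The argument uses maximal-volume pivoting [9], Odlyzko's counting argument [13], and decoupling as in [4].

Let $S=P\cap Z^t$ have density $e^{-s}>0$ in $Z^t$. By Lemma 1 and Carathéodory's theorem, $\delta-\Phi$ is a sum of at most $k^2$ terms. Each is a square $h^2$ or a product $fg$ of affine functions that are nonnegative on $P$.

Since $\Phi=0$ on $S$, each term is at most $\delta$ there. For a product $fg$, take the midpoint of a maximizer of $f$ on $S$ and a maximizer of $g$ on $S$. Since $\delta-\Phi\le k^{13}$ on the unit cube, we get $(\max_Sf)(\max_Sg)\le4k^{13}$.

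Rewrite each square as $\delta-(\sqrt\delta+h)(\sqrt\delta-h)$. We obtain
$$\Phi=\text{const}+\sum\pm fg, \tag{11}$$
with at most $k^2$ pairs $(f,g)$, all of which satisfy
$$f,g\ge0\text{ and }fg\le\delta\text{ on }S,\qquad(\max_Sf)(\max_Sg)\le4k^{13}. \tag{12}$$

**Step 1: pivoting.** A *move* $c$ replaces a point $z\in Z$ by a point $z'\in Z$ in one specified block. Write $f[c]$ for the resulting change in $f$.

A *frame* of size $\ell$ consists of pairs $(f_a,g_a)$ from (11) and moves $c_a,c'_a$, for $a=1,\dots,\ell$, where the moves lie in $2\ell$ distinct blocks. Put
$$M=(f_a[c_j])_{a,j},\qquad M'=(g_a[c'_j])_{a,j},\qquad\kappa=t^4\delta.$$
Choose a frame, of any size, that maximizes $|\det M\det M'|\,\kappa^{-\ell}$. The empty frame has value $1$, so $M$ and $M'$ are invertible. Let $J$ be the set of blocks used.

Compare this frame with the one obtained by deleting pair $a$ and the moves $c_j,c'_{j'}$. Cramer's rule gives
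$$|(M^{-1})_{ja}|\,|(M'^{-1})_{j'a}|\le1/\kappa.$$
Rescale each pair of the frame to $(\lambda_af_a,g_a/\lambda_a)$ for a suitable $\lambda_a>0$. We may then assume that all entries of both inverses are at most $\kappa^{-1/2}$ in absolute value.

For any pair $(f,g)$ in (11), subtract from $f$ a combination of the $f_a$ so that the result $\tilde f$ has $\tilde f[c_j]=0$ for all $j$. Define $\tilde g$ in the same way from the $g_a$ and $c'_j$. Let $\tilde f_i$ and $\tilde g_i$ be their linear parts in block $i$.

Adding $(f,g)$ and two new moves $c,c'$ to the frame multiplies the determinants by $\tilde f[c]$ and $\tilde g[c']$. By maximality,
$$\operatorname{osc}_Z\tilde f_i\cdot\operatorname{osc}_Z\tilde g_j\le\kappa\qquad\text{for distinct }i,j\notin J. \tag{13}$$

**Step 2: the frame is small.** Split $y=(v,w)$, where $v$ consists of the blocks of $c_1,\dots,c_\ell$. Draw $v,\bar v,w,\bar w$ independently and uniformly. By two applications of Cauchy–Schwarz, all four combinations lie in $S$ with probability at least $e^{-4s}$.

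Let $X_a=|f_a(v,w)-f_a(\bar v,w)|$, which depends only on $v,\bar v$. Let $Y_a=|g_a(v,w)-g_a(v,\bar w)|$, which depends only on $w,\bar w$. If all four points lie in $S$, then at one of them both $f_a\ge X_a$ and $g_a\ge Y_a$. Hence $X_aY_a\le\delta$ for every $a$.

We claim that for every $T\subset\{1,\dots,\ell\}$,
$$\Pr[X_a\le\sqrt\delta\text{ for all }a\in T]\le(1-1/m)^{|T|}. \tag{14}$$
The same bound for $Y$ has the same proof.

Let $M_T$ consist of the rows of $M$ in $T$. Choose a set $L$ of $|T|$ columns that maximizes $|\det M_{T,L}|$. Then $M_T=M_{T,L}\Theta$, where the entries of $\Theta$ lie in $[-1,1]$. Hence $M_{T,L}^{-1}=\Theta\,(M^{-1})_{\cdot,T}$ has entries at most $\ell\kappa^{-1/2}$ in absolute value. It follows that
$$|M_{T,L}u|_\infty\le2\sqrt\delta\quad\Longrightarrow\quad|u|_\infty\le2\ell^2/t^2<1.$$

Call a move in $L$ *active* if its block in $v$ equals one of the two endpoints of the move. This happens independently with probability $2/m$. Condition on $\bar v$, on the set of active moves, and on all blocks of $v$ without an active move. By the last display, at most one choice of endpoints for the active moves satisfies the event in (14). Its probability is therefore at most $\mathbb E\,2^{-\#\text{active}}=(1-1/m)^{|T|}$, as claimed.

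Now let $T=\{a:X_a>\sqrt\delta\}$. If $|T|\ge\ell/m^2$, apply (14) to $Y$ and $T$. For each possible smaller $T$, apply (14) to $X$ and the complement of $T$. This gives
$$e^{-4s}\le(1-1/m)^{\ell/m^2}+(em^2)^{\ell/m^2}(1-1/m)^{\ell-\ell/m^2}\le2e^{-\ell/m^3}.$$
The last inequality uses $1+2\ln m\le m-2/m$, which holds because $m\ge9$. Thus
$$\ell\le m^3(4s+1). \tag{15}$$

**Step 3: freezing the frame.** Let $W$ be spanned by the constant $1$, the $f_a$, the $g_a$, and the coordinates of the blocks in $J$. Its dimension is at most $\min(1+2\ell m,\,k+1)$.

Choose points of $S$ that maximize the absolute value of the evaluation determinant of a basis of $W|_S$. The associated Lagrange basis takes values in $[-1,1]$ on $S$. Divide this interval into $k^{22}$ equal parts, and classify the points of $S$ by the parts containing their basis values. Let $S'$ be a largest class. Its density is at least $e^{-s'}$, where
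$$s'=s+22(1+2\ell m)\ln k.$$
Expanding $w$ minus its midrange in the Lagrange basis gives
$$\operatorname{osc}_{S'}w\le\eta\operatorname{osc}_Sw\quad\text{for }w\in W,\qquad\eta:=(k+1)k^{-22}. \tag{16}$$

Call a block $i\notin J$ *good* if $y^i$ takes every value in $Z$ as $y$ ranges over $S'$. If $j$ blocks each miss a value, the density of $S'$ is at most $(1-1/m)^j$. So at least $t-2\ell-ms'$ blocks are good.

**Step 4: one good block.** Fix a pair $(f,g)$ and a good block $i$. Put
$$\varphi=\tilde f_i-\min_Z\tilde f_i,\qquad\alpha=\max_Z\varphi,\qquad\alpha'=\sum_{j\notin J\cup\{i\}}\operatorname{osc}_Z\tilde f_j,$$
$$F=\max_Sf,\qquad e_f=\operatorname{osc}_{S'}(f-\tilde f_i).$$
Define $\psi,\beta,\beta',G,e_g$ from $g$ in the same way. By (13), $\alpha'\beta\le t\kappa$ and $\alpha\beta'\le t\kappa$. We claim that
$$\varphi\psi\le8t\kappa\quad\text{on }Z. \tag{17}$$

This is clear if $\alpha\beta\le6t\kappa$. Otherwise $\alpha'<\alpha/6$ and $\beta'<\beta/6$. Since $i$ is good, some point of $S'$ has $\varphi=0$, and $f\ge0$ there. Hence $\varphi(y^i)\le f(y)+e_f$ on $S'$. In particular, $\alpha\le F+e_f$.

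The function $f-\sum_{j\notin J}\tilde f_j$ belongs to $W$, so (16) gives $e_f\le\alpha'+\eta(F+\alpha+\alpha')$. Combining these inequalities yields
$$e_f\le3\alpha'+4\eta F,\qquad\alpha\le6F.$$
The corresponding bounds hold for $g$. On $S'$, using (12), we obtain
$$\varphi\psi\le fg+e_f\beta+e_g\alpha\le\delta+6t\kappa+48\eta FG\le8t\kappa.$$
Since $i$ is good, this proves (17). Lemma 5 now gives
$$|\Delta(\tilde f_i,\tilde g_i)|\le1280\,t\kappa. \tag{18}$$

**Step 5: differentiation.** Suppose that more than $4\ell$ blocks are good. For $\zeta\in\mathbb R^t$, put
$$\partial_1=\sum_i\zeta_i\partial_{p_1^i},\qquad\partial_2=\sum_i\zeta_i\partial_{p_2^i}.$$
There is a unit vector $\zeta$, supported on good blocks, for which both derivatives annihilate every $f_a$ and $g_a$. For each pair in (11),
$$\partial_1\partial_2(fg)=\sum_{i,j}\zeta_i\zeta_j\,\Delta(\tilde f_i,\tilde g_j).$$

The unit vectors of $p_1$ and $p_2$ are differences of points of $Z$. So (13) gives $|\Delta(\tilde f_i,\tilde g_j)|\le2\kappa$ for distinct good blocks $i,j$. Together with (18), this shows that $|\partial_1\partial_2(fg)|\le1282\,t^5\delta$. Summing over (11) and using $t\le k/8$,
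$$|\partial_1\partial_2\Phi|\le1282\,k^2t^5k^{-7}<1.$$
But the coefficient of $p_1p_2$ in $\Phi_0$ is $6$, so $\partial_1\partial_2\Phi=6$. This is a contradiction.

At most $4\ell$ blocks are therefore good. By Step 3 and (15),
$$t\le6\ell+ms'\le50\,m^5(4s+1)\ln k.$$
Rearranging gives the proposition. ∎
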